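\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{How Far Is GeoAdaLer from a Contraction?\\
A Sharp Cube-Root Law for Sensitivity to Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a small step never separates two trajectories on a smooth convex function. GeoAdaLer, which divides the gradient $g$ by $\sqrt{1+|g|^2}$, was proposed with a contraction guarantee, but its steps can expand distances. We determine how this expansion accumulates. Over smooth convex objectives with bounded gradients, in arbitrary dimension, the worst Lipschitz constant of $n$ steps is $\exp\big((\tfrac12+o(1))(J^2n)^{1/3}\big)$, where $J$ is an explicit integral of the method's annealing factor. The exponent $1/3$ already occurs in the plane, although the continuous-time flow is uniformly Lipschitz. For ordinary gradient clipping, the answer in every dimension at least three is $\exp(\Theta(n^{3/5}))$. Thus two rules whose step lengths agree within a factor $\sqrt2$ have different instability exponents.
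\end{abstract}

\section{Introduction}
An optimizer run for $n$ steps maps an initial point to an output. The Lipschitz constant of this map measures how much the run can magnify a small error. For gradient descent on a smooth convex objective it is at most one, a fact that underlies the standard stability theory of the method \cite{hardt}. When the step size depends on the gradient, neighboring trajectories move at different speeds and the argument breaks down.

Eleh, Mwanza, Aguegboh and van Wyk \cite{eleh} introduced a geometric rule of this kind, GeoAdaLer. Its step length is proportional to $\cos\theta$, where $\theta$ is the angle between the horizontal and the normal to the graph of the objective. Their Theorem~3 states that the deterministic update is a contraction. The proof uses a co-coercivity lemma that fails in dimension two and higher, and a single step can increase distances.

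In this paper, we ask how much $n$ steps can increase them. We show that the logarithm of the worst amplification is asymptotic to a constant times $n^{1/3}$, and we find the constant. The same tools give the order $n^{3/5}$ for the usual hard clipping. This is a provable advantage of the smooth annealing factor.

The analysis rests on the geometry of the graph. A linearized step is nonexpansive in the metric of the tangent hyperplane, so a perturbation can grow only when that hyperplane tilts. Convexity limits how far the gradient can stray from its moving average, and a perturbation must lose length in order to follow the tilting. We balance these effects for the upper bound, and then construct objectives that attain the balance.

\section{Related Work}
Hardt, Recht and Singer \cite{hardt} derived generalization bounds from the nonexpansiveness of gradient steps. Attia and Koren \cite{attia} defined initialization stability and showed that Nesterov's method can amplify perturbations by $\exp(\Theta(n))$ on smooth convex functions. Vansover-Hager et al.\ \cite{mirror} proved an exponential lower bound for mirror descent with a well-conditioned regularizer.

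Deterministic GeoAdaLer is a smooth form of gradient clipping \cite{pascanu} and an instance of dual space preconditioning \cite{maddison}. In convergence analysis, soft and hard clipping are treated as equivalent up to constants \cite{zhang}. The work closest to our question is by Boudou et al.\ \cite{boudou}. They prove that only positively affine transformations of gradients preserve monotonicity or co-coercivity in dimension at least two, and deduce a stability penalty for other rules. The failure of one-step nonexpansiveness is therefore known. For $n$ steps, we know of no earlier superpolynomial lower bound or subexponential upper bound on the Lipschitz constant of either rule studied here.

Our proofs borrow the following ideas.
\begin{itemize}
\item \textbf{Averaged convexity inequalities.} Theorem~\ref{ema} is a time-varying form of the weighted off-by-one inequality of Lessard, Recht and Packard \cite{lessard}, which goes back to Zames and Falb \cite{zames}.
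\item \textbf{Curvature placed at the iterates.} This device is used in \cite{attia}. We implement it with the interpolation theorem of Taylor, Hendrickx and Glineur \cite{taylor}. Our example for hard clipping uses a rotating frame, as does \cite{mirror}.
\item \textbf{Turning at quadratic cost.} Many projections can turn a vector while barely shortening it. This classical effect (see, e.g., \cite{kopecka}) is behind Lemma~\ref{steer}.
\end{itemize}

\section{Mathematical Formulation}
\subsection{Deterministic Optimization}
Fix $L,G,\gamma>0$ with $h:=\gamma L\le1$. We write $|\cdot|$ for the Euclidean norm and its operator norm. Let $\F_d$ be the class of convex $f:\R^d\to\R$ such that $\nabla f$ is $L$-Lipschitz and $|\nabla f|\le G$. The deterministic GeoAdaLer map of \cite{eleh}, which has no momentum, and its worst Lipschitz constants are
\[
T_fx=x-\gamma\frac{\nabla f(x)}{\sqrt{1+|\nabla f(x)|^2}},\qquad
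\Lambda_{n,d}=\sup_{f\in\F_d}\Lip(T_f^n),\qquad \Lambda_n=\sup_d\Lambda_{n,d}.
\]
Put
\[
W(r)=\sqrt{1+r^2},\qquad c(r)=\frac r{W(r)},\qquad \kappa(r)=\frac{2W(r)}h-1 .
\]
Thus $c(r)$ is the annealing factor $\cos\theta$ at a point of slope $r$. Along a trajectory $(x_t)$ we write
\[
g_t=\nabla f(x_t),\quad r_t=|g_t|,\quad u_t=g_t/r_t,\quad e_t=g_{t+1}-g_t,\quad M_t=I+g_tg_t^\top,
\]
and $W_t,c_t,\kappa_t$ for the values at $r_t$. Then $x_{t+1}=x_t-\eta_tg_t$ with $\eta_t=\gamma/W_t$, and $\kappa_t=2/(\eta_tL)-1\ge1/(\eta_tL)\ge1$.

Mollification preserves $\F_d$ and approximates $f$ and $\nabla f$ uniformly. In upper bounds we may therefore assume $f\in C^2$ and estimate derivatives. A tangent vector evolves by
\begin{equation}\label{lin}
\delta_{t+1}=(I-\eta_tM_t^{-1}H_t)\delta_t,\qquad H_t=\nabla^2f(x_t).
\end{equation}
In particular $|\delta_{t+1}-\delta_t|\le|\delta_t|$. If $d=1$, the multiplier lies in $[0,1]$, so $\Lambda_{n,1}=1$. In general, the useful norm is
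\[
\|\delta\|_g^2=|\delta|^2+\ip g\delta^2 ,
\]
which measures the lift of $\delta$ to a hyperplane with gradient $g$.

\begin{theorem}[Graph metric]\label{graph}
Every solution of \eqref{lin} satisfies
$\|\delta_{t+1}\|_{g_t}^2\le\|\delta_t\|_{g_t}^2-\kappa_t\|\delta_{t+1}-\delta_t\|_{g_t}^2$.
\end{theorem}
\begin{proof}
In the coordinates $M_t^{1/2}\delta$ the step is $I-A$, where $A=\eta_tM_t^{-1/2}H_tM_t^{-1/2}$. Since $0\preceq A\preceq\eta_tL I$, we have $2A-A^2\succeq\kappa_tA^2$.
\end{proof}

\subsection{Properties of the Gradient Sequence}
In this subsection $x_{t+1}=x_t-\eta_tg_t$ with any steps $0<\eta_t\le\gamma$. Co-coercivity of $\nabla f$ gives $|e_t|^2\le-h\ip{g_t}{e_t}$. Hence
\begin{equation}\label{budget}
\ip{g_{t+1}}{e_t}\le0,\qquad 0\le-\ip{g_t}{e_t}\le r_t^2-r_{t+1}^2,\qquad \sum_t|e_t|^2\le hr_0^2 .
\end{equation}
In particular $r_t$ is nonincreasing. These facts and Theorem~\ref{graph} give the bound $\exp(O(\sqrt n))$. To improve it, we use convexity between distant iterates, through a moving average that appears only in the analysis.

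\begin{theorem}[Moving average]\label{ema}
Let $0<k_t\le\bar k$ satisfy $\eta_{t-1}/k_{t-1}\le\eta_t/k_t+\eta_t$. Define $m_0=g_0$, $m_t=(m_{t-1}+k_tg_t)/(1+k_t)$ and $y_t=g_t-m_t$, so that $m_t-m_{t-1}=k_ty_t$. Then
\[
\sum_{t=1}^Nk_t|y_t|^2\le\tfrac12(r_0^2-|m_N|^2)+\bar kr_0^2 .
\]
\end{theorem}
\begin{proof}
Average the tangent affine functions of $f$ at the iterates by the same recursion. This gives affine functions $a_t\le f$ with gradients $m_t$. Put $B_t=f(x_{t+1})-a_t(x_{t+1})\ge0$ and $B_{-1}=0$. We have $f(x_t)-a_t(x_t)=B_{t-1}/(1+k_t)$, and convexity gives $f(x_{t+1})-f(x_t)\le-\eta_t\ip{g_{t+1}}{g_t}$. Thus
\[
B_t\le\frac{B_{t-1}}{1+k_t}-\eta_t\ip{y_t+e_t}{g_t}.
\]
Multiply by $k_t/\eta_t$. The coefficient of $B_{t-1}$ is then at most $k_{t-1}/\eta_{t-1}$. Telescoping and \eqref{budget} give $\sum_{t=1}^Nk_t\ip{y_t}{g_t}\le\bar kr_0^2$. Finally,
\[
k_t\ip{y_t}{g_t}=k_t|y_t|^2+\ip{m_t-m_{t-1}}{m_t}\ge k_t|y_t|^2+\tfrac12(|m_t|^2-|m_{t-1}|^2).\qedhere
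\]
\end{proof}

For $k_t=\eta_t/\tau$ with a constant $\tau\ge\gamma$, the theorem and Cauchy--Schwarz yield
\begin{equation}\label{fixed}
\sum_{t=0}^n\eta_t|y_t|^2\le\tfrac32\tau r_0^2,\qquad
\sum_{t=1}^n|m_t-m_{t-1}|\le r_0\sqrt{3\gamma n/(2\tau)} .
\end{equation}

\section{Relationship to the Clipping Family}
Three close relatives of GeoAdaLer serve as benchmarks.

\textbf{The flow}: Let $\dot x=-g/W$, so that $\dot\delta=-W^{-1}M^{-1}H\delta$. The vector $g/W$ solves this linear equation. Hence $\delta=p+\alpha g/W$, where
\[
\dot p=-Hp/W,\quad p(0)=\delta(0),\qquad \dot\alpha=\ip g{Hp}/W^2,\quad\alpha(0)=0 .
\]
The derivatives of $\log W$ and $|p|^2/2$ are $-\ip g{Hg}/W^3$ and $-\ip p{Hp}/W$. Cauchy--Schwarz therefore gives $\alpha^2\le\frac12(|\delta(0)|^2-|p|^2)\log W(G)$. It follows that $|\delta|\le|p|+|\alpha|\le(1+\frac12\log W(G))^{1/2}|\delta(0)|$ at all times.

\textbf{GeoAdaMax}: This variant from \cite{eleh} divides by $\max_{s\le t}W_s$. Without momentum, \eqref{budget} shows that it is gradient descent with the constant step $\gamma/W_0$. That step is an $h$-Lipschitz function of $x_0$. Gradient descent is nonexpansive, so each iteration adds at most $Gh|x_0-\tilde x_0|$ to the distance between two runs.

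\textbf{Hard clipping}: The update is $\widehat T_fx=x-\gamma\nabla f(x)/\max(1,|\nabla f(x)|)$. Its step length is between $1$ and $\sqrt2$ times that of $T_f$. We put $\widehat\Lambda_{n,d}=\sup_{f\in\F_d}\Lip(\widehat T_f^n)$.

\subsection{GeoAdaLer in Comparison}
The table collects these estimates and the results of the next section.
\begin{center}
\begin{tabular}{ll}
\toprule
Method & Worst Lipschitz constant after $n$ steps\\
\midrule
Gradient descent & $1$\\
GeoAdaLer flow (any time) & at most $(1+\frac14\log(1+G^2))^{1/2}$\\
GeoAdaMax & at most $1+Ghn$\\
GeoAdaLer & $\exp\big((\frac12+o(1))(J^2n)^{1/3}\big)$\\
Hard clipping ($G>1$) & $\exp(\Theta(n^{3/5}))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Stability Analysis}
Asymptotic notation refers to a growing number of steps. Implied constants may depend on $G$, $h$ and auxiliary parameters fixed in advance. They never depend on $f$, $d$ or $t$.

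\subsection{GeoAdaLer Setting}
We begin with a bound that holds at every horizon.

\begin{theorem}\label{crude}
For every $n\ge1$, $\ \Lambda_n\le\sqrt{1+G^2}\,\exp\big(8G^2(hn)^{1/3}\big)$.
\end{theorem}

Our main result shows that the exponent is correct and identifies the constant.

\begin{theorem}[Cube-root law]\label{main}
For all $G>0$ and $0<h\le1$,
\[
\lim_{n\to\infty}\frac{\log\Lambda_n}{n^{1/3}}=\frac{J^{2/3}}2,\qquad
J=\int_0^G\frac{r\,c(r)^2}{\sqrt{\kappa(r)}}\,dr
=\int_0^G\frac{r^3}{1+r^2}\sqrt{\frac h{2\sqrt{1+r^2}-h}}\,dr .
\]
Moreover, $\log\Lambda_{n,d}=\Theta(n^{1/3})$ for every $d\ge2$. Both statements remain true if the objectives are required to attain their minimum.
\end{theorem}

The proofs are in Appendices~\ref{upper} and~\ref{lower}. Informally, a perturbation that turns through an angle $k$ per step loses about $nk^2$ in logarithmic length, by Theorem~\ref{graph}. It gains at most about $\sqrt{nk}$ from the motion of the gradient, by Theorem~\ref{ema}. The best choice is $k\asymp n^{-1/3}$.

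Since $J^2/h$ stays bounded away from zero as $h\to0$, the coefficient of $(\gamma n)^{1/3}$ does not vanish for small steps. The stability of the flow therefore does not carry over to long runs at any fixed step size. A bound uniform in time does hold in terms of the initial optimality gap.

\begin{corollary}\label{gap}
If $f\in\F_d$ is bounded below and $\Gamma\ge0$, then every $T_f^n$ is Lipschitz on $\{f\le\inf f+\Gamma\}$ with constant $\exp\big(C(1+(L\Gamma)^{1/3})\big)$, where $C$ depends only on $G$.
\end{corollary}

\subsection{Hard-Clipped Setting}
Above the threshold, a hard-clipped step has fixed length. Its linearization leaves the component of a perturbation along the gradient unchanged, and that component can feed the others without being depleted. This changes the exponent.

\begin{theorem}\label{hard}
For $G>1$ and $0<h\le1$, we have $\log\widehat\Lambda_{n,d}=\Theta(n^{3/5})$, uniformly in $d\ge3$.
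\end{theorem}

The proof is in Appendix~\ref{clip}. For $G\le1$ clipping is inactive.

\section{Conclusion}
GeoAdaLer is nonexpansive in a metric that moves with the iterate, and we have determined the exact leading cost of that motion. Its worst sensitivity is superpolynomial, but much smaller than that of hard clipping. The results concern deterministic runs without momentum. The lower bounds use small perturbations and objectives that depend on $n$, with no control on third derivatives. We have not determined the leading constant in a fixed dimension, or the leading constant for hard clipping.

\begin{thebibliography}{99}
\bibitem{attia} A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{boudou} T. Boudou, B. Le Bars, N. Gupta and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
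\bibitem{eleh} C. Eleh, M. Mwanza, E. Aguegboh and H.-W. van Wyk. GeoAdaLer: Geometric insights into adaptive stochastic gradient descent algorithms. arXiv:2405.16255, 2024.
\bibitem{hardt} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{kopecka} E. Kopeck\'a and V. M\"uller. A product of three projections. \emph{Studia Math.} 223, 2014.
\bibitem{lessard} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{maddison} C. Maddison, D. Paulin, Y. W. Teh and A. Doucet. Dual space preconditioning for gradient descent. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{pascanu} R. Pascanu, T. Mikolov and Y. Bengio. On the difficulty of training recurrent neural networks. \emph{ICML}, 2013.
\bibitem{taylor} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
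\bibitem{mirror} S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
\bibitem{zames} G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.
\bibitem{zhang} B. Zhang, J. Jin, C. Fang and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Upper Bound Proofs}\label{upper}
\subsection{Proofs of Theorem~\ref{crude} and Corollary~\ref{gap}}
Theorem~\ref{crude} follows from the pointwise estimate
\begin{equation}\label{point}
|\delta_n|\le W_0\exp\big(8r_0^2(hn)^{1/3}\big)|\delta_0| .
\end{equation}
To prove it, note that $\|\delta\|_{m'}\le(1+|m'-m|)\|\delta\|_m$ for all $m,m'$. If $r_0=0$ or $hn<r_0^6$, combine this with Theorem~\ref{graph} and $\sum_{t<n}|e_t|\le r_0\sqrt{hn}\le r_0^2(hn)^{1/3}$.

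Otherwise use \eqref{fixed} with $L\tau=(hn)^{1/3}/r_0^2\ge1$. Put $\Delta=\delta_{t+1}-\delta_t$. Since $|m_tm_t^\top-g_tg_t^\top|\le2r_0|y_t|$ and $|\delta_t+\delta_{t+1}|\le3|\delta_t|$, Theorem~\ref{graph} gives
\[
\|\delta_{t+1}\|_{m_t}^2-\|\delta_t\|_{m_t}^2
\le-\kappa_t|\Delta|^2+6r_0|y_t||\Delta||\delta_t|
\le9r_0^2L\eta_t|y_t|^2\|\delta_t\|_{m_t}^2 .
\]
Therefore
\[
\log\frac{\|\delta_n\|_{m_n}}{\|\delta_0\|_{g_0}}\le\tfrac{27}4r_0^4L\tau+r_0\sqrt{\frac{3hn}{2L\tau}}\le8r_0^2(hn)^{1/3},
\]
which proves \eqref{point}.

For the corollary, put $G_i=2^{-i}G$. The $N_i$ steps with $G_{i+1}<r_t\le G_i$ are consecutive. Each decreases $f$ by at least $\eta_tr_t^2/2$, so $hN_i\le8W(G)L\Gamma/G_i^2$. By \eqref{point}, they add at most $G_i^2/2+16G_i^{4/3}(W(G)L\Gamma)^{1/3}$ to $\log|\delta_t|$. This is summable in $i$, and steps with $g_t=0$ add nothing. The sublevel set is convex, so the derivative bound is a Lipschitz bound. \qed

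\subsection{Important Lemmas}
For the sharp constant, the memory of the moving average must adapt to the direction of the perturbation. For unit vectors $u,\zeta$, let $\Phi_u(\zeta)=\ip\zeta u(\zeta-\ip\zeta uu)$.

\begin{lemma}[Choice of memory]\label{memory}
Let $\zeta$ be a Lipschitz curve of unit vectors on $[0,N]$, let $\phi=\Phi_u\circ\zeta$, and let $b>0$. Then $|\phi|\le\frac12$, $|\dot\phi|\le|\dot\zeta|$, and there is a $1$-Lipschitz $\ell:[0,N]\to[b,2b]$ with
\[
\int_0^N\Big(\frac{|\phi|^2}\ell+\ell|\dot\phi|^2\Big)\le\frac{4N}{27b}+b\int_0^N|\dot\zeta|^2 .
\]
\end{lemma}
\begin{proof}
Put $a=\ip\zeta u$, $q=\max(a^2,1-a^2)$ and $\lambda=1/\max(q,\frac{16}{27})\in[1,\frac{27}{16}]$. Then $|\phi|^2=q(1-q)\le\min(\frac14,\frac4{27}\lambda)$. Almost everywhere,
\[
|\dot\phi|^2=a^2|\dot\zeta|^2+(1-4a^2)\dot a^2,\qquad
\dot\lambda^2=4a^2\dot a^2q^{-4}\mathbf 1_{q>16/27},\qquad
0\le\dot a^2\le(1-a^2)|\dot\zeta|^2 .
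\]
We claim that
\begin{equation}\label{sphere}
\lambda|\dot\phi|^2+\tfrac19\dot\lambda^2\le|\dot\zeta|^2 .
\end{equation}
The left side is affine in $\dot a^2$, so it suffices to check the two endpoints. They require $\lambda a^2\le1$, which holds, and
\[
\lambda(2q-1)^2+\tfrac49(1-q)q^{-3}\mathbf 1_{q>16/27}\le1 .
\]
This is clear for $q\le\frac{16}{27}$. For larger $q$ it follows from $1-(2q-1)^2/q=(1-q)(4q-1)/q$ and $q^2(4q-1)\ge\frac{9472}{19683}>\frac49$.

Define $\ell(s)=\min_{s'}\{b\lambda(s')+|s-s'|\}$, so that $b\le\ell\le b\lambda$, and let $U=\{\ell<b\lambda\}$. Every minimizing $s'$ lies outside $U$. On a component $I$ of $U$, therefore, $\ell$ is the minimum of $\ell(s_0)+|s-s_0|$ over the one or two endpoints $s_0$ of $I$ outside $U$. The function $b\lambda$ lies above this tent and equals it at those endpoints, so its variation on $I$ is at least $|I|$. By Cauchy--Schwarz, $|U|\le b^2\int\dot\lambda^2$. Since $\frac14-\frac4{27}<\frac19$,
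\[
\int\frac{|\phi|^2}\ell\le\frac{4N}{27b}+\frac{|U|}{9b}\le\frac{4N}{27b}+\frac b9\int\dot\lambda^2 .
\]
Add $\int\ell|\dot\phi|^2\le b\int\lambda|\dot\phi|^2$ and apply \eqref{sphere}.
\end{proof}

\begin{lemma}[One range of slopes]\label{stage}
Fix $0<r_-<r_+\le G$. Put $\rho=W(r_+)/W(r_-)$, $\kappa=\kappa(r_-)$, $c_+=c(r_+)$ and $P=\frac12\rho c_+^2(r_+^2-r_-^2)$. If $r_t\in[r_-,r_+]$ for $0\le t\le N$, then
\[
\log\frac{|\delta_N|}{|\delta_0|}\le\frac12\Big(\frac{P^2N}\kappa\Big)^{1/3}+o(N^{1/3}).
\]
\end{lemma}
\begin{proof}
We may assume $d\ge2$ and $\delta_N\ne0$.

\emph{Step 1: gain and loss.} Let $z_t=M_t^{1/2}\delta_t$. Let $\alpha_t$ be the angle between $z_t$ and $M_t^{1/2}\delta_{t+1}$, and write the length of the latter as $\exp(-s)|z_t|$. Theorem~\ref{graph} and convexity of the exponential give
\[
\cos\alpha_t\ge\cosh s-\kappa^{-1}\sinh s\ge\exp(-s/\kappa).
\]
Hence $s\ge\kappa\alpha_t^2/2$.

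The function $g\mapsto\log\|\delta\|_g$ has gradient $\ip g\delta\,\delta/\|\delta\|_g^2$, and its Hessian has norm at most one. At $(g_t,\delta_t)$, this gradient is a nonnegative multiple of $g_t$ plus
\[
F_t:=c_t\Phi_{u_t}(z_t/|z_t|).
\]
Expand $\log\|\delta_t\|_{g_{t-1}}$ around $g_t$ and use \eqref{budget}. With $E=\sum_{t<N}\alpha_t^2$, we obtain
\begin{equation}\label{gainloss}
\log\frac{|\delta_N|}{|\delta_0|}\le\sum_{t=1}^N\ip{F_t}{g_t-g_{t-1}}-\frac\kappa2E+O(1).
\end{equation}

\emph{Step 2: choice of weights.} By composing plane rotations, choose orthogonal $Q_t$ with $Q_tu_0=u_t$ and $|Q_{t+1}-Q_t|=|u_{t+1}-u_t|=O(|e_t|)$. Put $\zeta(t)=Q_t^\top z_t/|z_t|$. Since $|M_{t+1}^{1/2}-M_t^{1/2}|=O(|e_t|)$, the angle $\vartheta_t$ between $\zeta(t)$ and $\zeta(t+1)$ is at most $\alpha_t+O(|e_t|)$. Join these points by shortest geodesics at constant speed. By \eqref{budget},
\[
\int_0^N|\dot\zeta|^2=\sum_{t<N}\vartheta_t^2\le E+O(1+\sqrt E).
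\]
Apply Lemma~\ref{memory} with $u=u_0$ and
\[
b=\tfrac23(\kappa^2N/P)^{1/3},\qquad\text{and put}\qquad Z=\frac{4N}{27b}+bE .
\]
Since $Z$ is at least a constant times $N^{2/3}+\sqrt{NE}$, we have $b(1+\sqrt E)=o(Z)$, uniformly in $E$. Also $F_t=c_tQ_t\phi(t)$. For $s\in[t,t+1]$ it follows that
\[
\frac{\ell(t)}{\ell(s)}=1+O(1/b),\qquad |F_t|^2\le c_+^2|\phi(s)|^2+\vartheta_t,\qquad
|F_{t+1}-F_t|\le c_+\int_t^{t+1}|\dot\phi|+O(|e_t|).
\]
The error sums $\sum\vartheta_t/b$ and $b\sum(\vartheta_t|e_t|+|e_t|^2)$ are $O(b(1+\sqrt E))$ by Cauchy--Schwarz. Thus
\[
\sum_{t<N}\Big(\frac{|F_t|^2}{\ell(t)}+\ell(t)|F_{t+1}-F_t|^2\Big)\le(c_+^2+o(1))Z .
\]
Let $\eta_-=\gamma/W(r_+)$ and $k_t=\eta_t/(\eta_-\ell(t))$. Then $1\le k_t\ell(t)\le\rho$. These weights satisfy the hypothesis of Theorem~\ref{ema}, with $\bar k=\rho/b$, because $\ell$ is $1$-Lipschitz and $\eta_-\le\eta_t$. For $S_t=k_tF_t-(F_{t+1}-F_t)$, expanding the square gives
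\begin{equation}\label{X}
\sum_{t<N}\frac{|S_t|^2}{k_t}
=\sum_{t<N}\Big(k_t|F_t|^2+\big(1+k_t^{-1}\big)|F_{t+1}-F_t|^2\Big)+|F_0|^2-|F_N|^2
\le(\rho c_+^2+o(1))Z .
\end{equation}

\emph{Step 3: summation by parts.} Theorem~\ref{ema} gives $\sum_{t\le N}|y_t|^2=O(b)$. Hence some integer $N'\in[N-\sqrt N,N-1]$ has $|y_{N'}|=o(1)$. Then $|m_{N'}|\ge r_--o(1)$, and the same theorem gives
\begin{equation}\label{Y}
\sum_{t=1}^{N'}k_t|y_t|^2\le\tfrac12(r_+^2-r_-^2)+o(1).
\end{equation}
The terms of the sum in \eqref{gainloss} with $t>N'$ contribute $O(N^{1/4})$, by \eqref{budget}. For the others, write $g_t-g_{t-1}=y_t-y_{t-1}+k_ty_t$. By \eqref{X} and \eqref{Y},
\begin{align*}
\sum_{t=1}^{N'}\ip{F_t}{g_t-g_{t-1}}
&=\sum_{t=1}^{N'}\ip{S_t}{y_t}+\ip{F_{N'+1}}{y_{N'}}\\
&\le\sqrt{(P+o(1))Z}+O(1)\le\frac{\kappa Z}{2b}+\frac{Pb}{2\kappa}+o(b).
\end{align*}
On substitution in \eqref{gainloss}, the terms containing $E$ cancel. Up to $o(N^{1/3})$, what remains is
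\[
\frac{2\kappa N}{27b^2}+\frac{Pb}{2\kappa}=\Big(\frac16+\frac13\Big)\Big(\frac{P^2N}\kappa\Big)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{main}}
Fix $\eps\in(0,G)$ and a finite partition of $[\eps,G]$. Since $r_t$ is monotone, the trajectory spends one block of $N_j$ steps in the $j$th interval. Let $P_{(j)},\kappa_{(j)}$ be the constants of Lemma~\ref{stage} for that interval. Each of the boundedly many steps between blocks at most doubles $|\delta_t|$. The final block, with $r_t\le\eps$, is covered by \eqref{point}. H\"older's inequality and $\sum_jN_j\le n$ give
\[
\log\Lambda_n\le\frac12\Big(\sum_j\frac{P_{(j)}}{\sqrt{\kappa_{(j)}}}\Big)^{2/3}n^{1/3}+8\eps^2n^{1/3}+o(n^{1/3}).
\]
As the mesh tends to zero, the sum tends to $J_\eps:=\int_\eps^Grc(r)^2\kappa(r)^{-1/2}dr$. Now let $\eps\to0$. \qed

\section{Lower Bound Proofs}\label{lower}
\subsection{Important Lemmas}
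We use the following interpolation theorem \cite{taylor}. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
\begin{equation}\label{interp}
D_{ij}:=f_j-f_i-\ip{g_i}{x_j-x_i}\ge\frac{|g_i-g_j|^2}{2L}\qquad\text{for all }i,j .
\end{equation}
If all $|g_i|\le G$, the function can be chosen to lie in $\F_d$ and attain its minimum. Indeed, let $p(z)$ be the maximum of a sufficiently negative constant and the functions $f_i+\ip{g_i}{z-x_i}+|g_i|^2/(2L)$. By \eqref{interp}, the $j$th piece is active at $x_j-g_j/L$. Thus $f(x)=\min_z\{p(z)+\frac L2|x-z|^2\}$ has the required properties.

The next two lemmas apply to both updates $x-\gamma\Psi(\nabla f(x))$, where $\Psi(g)$ is $g/W(|g|)$ or $g/\max(1,|g|)$. In both cases the step size satisfies $a_0\le\eta_tL\le1$, with $a_0=h/W(G)$.

\begin{lemma}[Free choice of Hessians]\label{free}
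Let $(x_t)$ be a trajectory of $\bar f\in\F_d$ such that, for $t<n$, $g_t\ne0$ and $\Psi$ is smooth near $g_t$. Let $0\preceq H_t\preceq LI$ be arbitrary, and let $\delta_{t+1}=(I-\gamma D\Psi(g_t)H_t)\delta_t$ with $\delta_0\neq0$. Then the supremum of the $n$-step Lipschitz constant, over those $f\in\F_d$ that attain their minimum, is at least $|\delta_n|/|\delta_0|$.
\end{lemma}
\begin{proof}
Replace $\bar f$ by $(1-2\eps)\bar f+\eps\tilde f$, where $\tilde f\in\F_d$ is strictly convex, keeping $x_0$, $\delta_0$ and the $H_t$. The vector $\delta_n$ is continuous at $\eps=0$, so it suffices to treat small $\eps>0$. Now $|g_t|<G$, and the $x_t$ are distinct because the objective decreases. The objective is strictly convex with $(1-\eps)L$-Lipschitz gradient, so \eqref{interp} is strict for $i\ne j$.

Let $q_t$ be the quadratic with Hessian $H_t$ that matches the value and gradient at $x_t$. Put $\tilde x_0=x_0+\sigma\delta_0$ and $\tilde x_{t+1}=\tilde x_t-\gamma\Psi(\nabla q_t(\tilde x_t))$. Then $\tilde x_t=x_t+\sigma\delta_t+o(\sigma)$ as $\sigma\to0$ with $n$ fixed. For $t<n$, assign to $x_t$ and $\tilde x_t$ the values and gradients of $q_t$. Pairs with the same index satisfy \eqref{interp} because $0\preceq H_t\preceq LI$. For small $\sigma$, the other pairs satisfy it by continuity, and all gradients have norm below $G$. An interpolating function has both sequences as trajectories. Let $\sigma\to0$.
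\end{proof}

To choose the matrices, we use the following observation:
\begin{equation}\label{rankone}
|w|^2\le L\ip w\delta\quad\Longrightarrow\quad H\delta=w\ \text{ for some }0\preceq H\preceq LI .
\end{equation}
One takes $H=ww^\top/\ip w\delta$, or $H=0$ if $w=0$.

\begin{lemma}[Oscillating gradients]\label{osc}
Let $0<\mu\le a_0G/16$, $0<\omega\le\frac12$ and $0<\omega^2k\le\mu^2/(2G^2n)$. Suppose that unit vectors $u_0,\dots,u_n\in\R^d$ satisfy $|u_i-u_j|\le\omega\min(2,k|i-j|)$. Then some $\bar f\in\F_d$ has a trajectory with $g_t=(G-\mu t/n)u_t$ for $0\le t\le n$.
\end{lemma}
\begin{proof}
Let $i\le j$ and $s=r_i-r_j=\mu(j-i)/n$. For every $t$ we have $\ip{u_t}{u_i}\ge\frac12$ and $2\ip{u_t}{u_i-u_j}=|u_t-u_j|^2-|u_t-u_i|^2$. Hence both $|\ip{u_t}{u_i-u_j}|$ and $|u_i-u_j|^2$ are at most $2\omega^2k(j-i)\le\mu s/G^2$. Since $g_i-g_j=su_i+r_j(u_i-u_j)$ and $r_t\ge G/2$,
\begin{equation}\label{order}
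L\eta_t\ip{g_t}{g_i-g_j}\ge a_0\cdot\frac G2\cdot\frac s4\ge2\mu s\ge s^2+r_ir_j|u_i-u_j|^2=|g_i-g_j|^2 .
\end{equation}
Starting from $x_0=0$ and $f_0=0$, define $x_{t+1}=x_t-\eta_tg_t$ and $f_{t+1}=f_t-\frac12\eta_t\ip{g_t}{g_t+g_{t+1}}$. For $i<j$,
\[
D_{ij}=\sum_{t=i}^{j-1}\frac{\eta_t}2\ip{g_t}{(g_i-g_t)+(g_i-g_{t+1})},\qquad
D_{ji}=\sum_{t=i}^{j-1}\frac{\eta_t}2\ip{g_t}{(g_t-g_j)+(g_{t+1}-g_j)} .
\]
By \eqref{order}, every parenthesized difference contributes a nonnegative amount. Each sum contains the difference $g_i-g_j$, so \eqref{interp} holds.
\end{proof}

\begin{lemma}[Steering]\label{steer}
For each large $n$, take a GeoAdaLer trajectory of some $\bar f\in\F_d$ with $g_t\ne0$ and $|e_t|=O(n^{-1/2})$. Let $\xi_0,\dots,\xi_n\in\R^d$ satisfy $|\xi_t|=\Theta(1)$ and $|\xi_{t+1}-\xi_t|=O(n^{-1/3})$. Put
\[
\Delta_t=\frac{\xi_{t+1}}{\|\xi_{t+1}\|_{g_t}}-\frac{\xi_t}{\|\xi_t\|_{g_t}},\qquad
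A_t=\frac{\ip{g_t}{\xi_t}\ip{\xi_t}{e_t}}{\|\xi_t\|_{g_t}^2},\qquad
B_t=\frac{|M_t\Delta_t|^2}{\eta_tL}-\frac{\|\Delta_t\|_{g_t}^2}2 .
\]
Then $\log\Lambda_{n,d}\ge\sum_{t<n}(A_t-B_t)-O(n^{1/6})$.
\end{lemma}
\begin{proof}
Fix $t$ and drop it from the notation. Let $p=\xi_t/\|\xi_t\|_g$ and $p'=p+\Delta$. Set $s=B+C|\Delta|^3$ and $w=\eta^{-1}M(sp'-\Delta)$. Since $\|p\|_g=\|p'\|_g=1$,
\[
\eta\ip wp=s+\tfrac12(1-s)\|\Delta\|_g^2,\qquad \eta^2|w|^2=|M\Delta|^2+O(s|\Delta|+s^2).
\]
Once $C|\Delta|\le1$, we have $0\le s=O(|\Delta|^2)$ with a constant independent of $C$. Thus $|w|^2\le L\ip wp$ for a large constant $C$ and all large $n$. By \eqref{rankone}, an admissible $H_t$ makes \eqref{lin} send $p$ to $(1-s)p'$.

Starting from $\delta_0=\xi_0$, each $\delta_t$ is therefore a positive multiple of $\xi_t$. The step changes the logarithm of the $g_t$-norm by $\log(1-s)=-B_t+O(1/n)$. By Taylor's formula, passing from $\|\delta_{t+1}\|_{g_t}$ to $\|\delta_{t+1}\|_{g_{t+1}}$ adds $A_t+O(n^{-5/6})$. Sum over $t$ and apply Lemma~\ref{free}.
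\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{main}}
For the sharp constant we use a separable objective on which one more coordinate of the gradient starts to decay at each step. The perturbation is steered to travel along the coordinates with this front.

\emph{The trajectory.} Fix $\eps\in(0,G)$, and recall $J_\eps$ from Appendix~\ref{upper}. Define the smooth decreasing function $R:[0,1]\to[\eps,G]$ by
\[
\int_{R(s)}^G\frac{rc(r)^2}{\sqrt{\kappa(r)}}\,dr=sJ_\eps,\qquad\text{so that}\qquad
q:=-(R^2)'=\frac{2J_\eps\sqrt{\kappa(R)}}{c(R)^2}.
\]
For $0\le i<n$ put $\sigma_i=(R(i/n)^2-R((i+1)/n)^2)^{1/2}$. On $\R\oplus\ell^2(\mathbb Z)$, with coordinates $x^*$ and $(x^i)_{i\in\mathbb Z}$, let
\[
\bar f(x)=\eps x^*+\sum_{i=0}^{n-1}\psi_i(x^i),\qquad \psi_i'(s)=\min(\sigma_i,\max(Ls,0)).
\]
This function is convex, its gradient is $L$-Lipschitz, and $|\nabla\bar f|^2\le\eps^2+\sum\sigma_i^2=G^2$. We restrict it to the span of its $n+1$ active coordinate vectors and the vectors $v_0,\dots,v_n$ below, so the dimension is at most $2n+2$.

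Define $g_t$ and $\eta_t=\gamma/W(|g_t|)$ recursively by $g_t^*=\eps$ and, for $0\le i<n$,
\[
g_t^i=\sigma_i\quad(t\le i),\qquad g_{t+1}^i=(1-\eta_tL)g_t^i\quad(t\ge i),
\]
with all other coordinates zero. These are the gradients along the trajectory from $x_0^i=\sigma_i(1/L+\sum_{t<i}\eta_t)$, since that trajectory has $x_t^i\ge\sigma_i/L$ for $t\le i$ and $x_t^i=g_t^i/L$ for $t\ge i$.

We have $0\le g_t^{t-j}\le O(n^{-1/2})(1-a_0)^j$. It follows that
\[
r_t^2=R(t/n)^2+O(1/n),\qquad |e_t|=O(n^{-1/2}),\qquad \ip{g_t}{e_t}=O(1/n).
\]
The first estimate shows that $\eta_tL$ changes by $O(1/n)$ per step. Hence, for each fixed $j$ and uniformly in $j\le t<n$,
\begin{equation}\label{front}
-\sqrt n\,e_t^{t-j}=\sqrt{q(t/n)}\;\eta_tL(1-\eta_tL)^j+o(1).
\end{equation}

\emph{The perturbation.} Put
\[
k_t=\frac{(J_\eps/n)^{1/3}}{\sqrt{\kappa(R(t/n))}},\qquad
v_t^i=\sqrt{\tanh k_t}\,\exp(-k_t|i-t|),\quad v_t^*=0,\qquad
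\xi_t=\frac{\sqrt2}{W_t}u_t-v_t .
\]
Summing geometric series shows that $|v_t|=1$ and that the inner product of $v_t$ with its shift by one coordinate is $1/\cosh k_t$. The relative change in $k_t$ is $O(1/n)$ per step. It changes the profile by a relative amount $O(1/n)$ in both $\ell^1$ and $\ell^2$. Therefore
\[
|v_{t+1}-v_t|=(1+o(1))k_t,\qquad \|v_t\|_{\ell^1}=O(n^{1/6}),\qquad \|v_{t+1}-v_t\|_{\ell^1}=O(n^{-1/6}).
\]
Every $g_t^i$ is $O(n^{-1/2})$, so $\ip{g_t}{v_t}=O(n^{-1/3})$ and $\ip{g_t}{v_{t+1}-v_t}=O(n^{-2/3})$. In particular $\ip{g_t}{\xi_t}=\sqrt2c_t+o(1)$ and $\|\xi_t\|_{g_t}^2=3+o(1)$. Lemma~\ref{steer} applies.

\emph{The gain.} Sum \eqref{front} against $v_t$, using the geometric bound on the tail and $e_t^i=0$ for $i>t$. This gives $-\ip{v_t}{e_t}=(1+o(1))\sqrt{k_tq(t/n)/n}$, uniformly for $\sqrt n\le t<n$. For these $t$,
\[
A_t=(1+o(1))\frac{\sqrt2}3c_t\sqrt{\frac{k_tq(t/n)}n}=\Big(\frac23+o(1)\Big)(J_\eps/n)^{2/3}.
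\]
For $t<\sqrt n$ we have $A_t=O(n^{-2/3})$.

\emph{The loss.} The difference $\xi_{t+1}-\xi_t$ equals $v_t-v_{t+1}+O(n^{-1/2})$. Its inner products with $g_t$ and $v_t$ are $O(n^{-1/2})$, so $\|\xi_{t+1}\|_{g_t}=\|\xi_t\|_{g_t}+O(n^{-1/2})$. Both $\Delta_t$ and $M_t\Delta_t$ therefore equal $(v_t-v_{t+1})/\sqrt3+o(k_t)$, and
\[
B_t=(1+o(1))\frac{\kappa_tk_t^2}6=\Big(\frac16+o(1)\Big)(J_\eps/n)^{2/3}.
\]
Lemma~\ref{steer} gives $\liminf n^{-1/3}\log\Lambda_n\ge\frac12J_\eps^{2/3}$. Letting $\eps\to0$ proves the limit formula.

\emph{The plane.} Take $\mu=a_0G/16$ and $k=\eps n^{-1/3}$, and define $\omega$ by $\omega^2k=\mu^2/(2G^2n)$. Set
\[
u_t=\big(\cos(\omega\sin kt),\ \sin(\omega\sin kt)\big),\qquad \xi_t=(1,\cos kt).
\]
For large $n$, Lemma~\ref{osc} supplies a trajectory with $e_t=(0,r_t\omega k\cos kt)+O(1/n)$. In Lemma~\ref{steer} we then have $A_t\ge C_1\sqrt\eps\,n^{-2/3}\cos^2kt-O(1/n)$ and $B_t\le C_2\eps^2n^{-2/3}$, where $C_1,C_2>0$ do not depend on $\eps$. Since $\sum_{t<n}\cos^2kt\sim n/2$, a small fixed $\eps$ gives $\log\Lambda_{n,2}=\Omega(n^{1/3})$. Adding unused coordinates covers all $d\ge2$.

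Both constructions pass through Lemma~\ref{free}, so the bounds hold for objectives that attain their minimum. \qed

\section{Proof of Theorem~\ref{hard}}\label{clip}
When $r_t>1$, the step size is $\eta_t=\gamma/r_t$ and the linearized update is
\begin{equation}\label{hardlin}
\Delta:=\delta_{t+1}-\delta_t=-\eta_t(I-u_tu_t^\top)w,\qquad w=H_t\delta_t .
\end{equation}
Throughout, write $a=\ip{u_t}{\delta_t}$.

\emph{Upper bound.} For $f\in C^2$, the map $\widehat T_f$ is $2$-Lipschitz and directionally differentiable, so its directional derivatives obey the chain rule. If $r_t<1$, the linearized step is $I-\gamma H_t$, which is nonexpansive. If $r_t=r_{t+1}=1$, then $e_t=0$ by \eqref{budget}. In that case $f$ is affine on $[x_t,x_{t+1}]$, so $H_tg_t=0$ and $w\perp g_t$, and the step is again $I-\gamma H_t$. At most one step has $r_t=1>r_{t+1}$. It remains to bound the initial block on which $r_t>1$.

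On this block $\eta_tw=su_t-\Delta$ for a scalar $s$. The inequality $|\eta_tw|^2\le\ip{\eta_tw}{\delta_t}$ gives $\ip\Delta{\delta_t}+|\Delta|^2\le sa-s^2\le a^2/4$. Let $\nu=n^{-1/5}$ and take the moving average in \eqref{fixed} with $\tau=\gamma/\nu$. Since $|a|\le|\ip{g_t}{\delta_t}|$,
\[
|\delta_{t+1}|^2-|\delta_t|^2\le\tfrac12a^2-|\Delta|^2\le\ip{m_t}{\delta_t}^2+|y_t|^2|\delta_t|^2-|\Delta|^2 .
\]
Define $V(m,\delta)=\ip m\delta^2+\nu^2|\delta|^2$ and $V_t=V(m_t,\delta_t)$. We have $\ip{m_t}\Delta=-\ip{y_t}\Delta$ and $|\Delta|\le|\delta_t|\le\sqrt{V_t}/\nu$. Hence
\begin{align*}
V(m_t,\delta_{t+1})-V_t
&\le2\sqrt{V_t}\,|y_t||\Delta|-\nu^2|\Delta|^2+|y_t|^2|\Delta|^2+(\nu^2+|y_t|^2)V_t\\
&\le\big(\nu^2+3|y_t|^2/\nu^2\big)V_t .
\end{align*}
Replacing $m_t$ by $m_{t+1}$ multiplies $\sqrt V$ by at most $1+|m_{t+1}-m_t|/\nu$. By \eqref{fixed}, $\sum|y_t|^2=O(1/\nu)$ and $\sum|m_{t+1}-m_t|=O(\sqrt{n\nu})$. Therefore
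\[
\log\widehat\Lambda_{n,d}=O\big(n\nu^2+\nu^{-3}+\sqrt{n/\nu}+\log(1/\nu)\big)=O(n^{3/5}).
\]

\emph{Lower bound.} It suffices to take $d=3$. Fix $0<\mu<\min(G-1,a_0G/16)$ and a small $\eps>0$. Put
\[
k=n^{-1/5},\qquad \omega=\eps n^{-2/5},\qquad K=\eps n^{1/5},\qquad
\lambda=\frac1{1-K\tan\omega\sin k}=1+(\eps^2+o(1))n^{-2/5}.
\]
Let $Q$ be the rotation about the first axis that sends $(0,0,1)$ to $(0,-\sin k,\cos k)$, and define
\[
u_t=Q^t(\cos\omega,\sin\omega,0),\qquad \delta_t=\lambda^tQ^t(1,0,K).
\]
Since $\omega^2k=\eps^2/n$, Lemma~\ref{osc} gives a hard-clipped trajectory with these gradient directions and with all $r_t>1$.

The choice of $\lambda$ makes $\Delta=\delta_{t+1}-\delta_t$ orthogonal to $u_t$. Also $a=\lambda^t\cos\omega$, and uniformly in $t$,
\[
|\Delta|=(\eps+o(1))a,\qquad \ip\Delta{\delta_t}\le\tfrac12(\lambda^2-1)|\delta_t|^2=(\eps^4+o(1))a^2 .
\]
The vector $w=\frac12Lau_t-\Delta/\eta_t$ satisfies the first equation in \eqref{hardlin}, and
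\[
L\ip w{\delta_t}-|w|^2=\frac{L^2a^2}4-\frac{L\ip\Delta{\delta_t}}{\eta_t}-\frac{|\Delta|^2}{\eta_t^2}
\ge L^2a^2\Big(\frac14-\frac{\eps^4}{a_0}-\frac{\eps^2}{a_0^2}-o(1)\Big)>0 .
\]
By \eqref{rankone}, $w=H_t\delta_t$ for an admissible $H_t$. Lemma~\ref{free} now gives
\[
\widehat\Lambda_{n,3}\ge\lambda^n=\exp\big((\eps^2+o(1))n^{3/5}\big),
\]
which completes the proof. \qed

\end{document}
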